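# Exact domain conditions for characterizing TTC among efficient and individually rational probabilistic assignment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the reallocation by lottery of $n$ indivisible objects among $n$ agents who have deterministic endowments and strict preferences from a common domain. Given a set $K$ of ranks, we call a rule *SD-$K$-strategy-proof* if no misreport raises the probability of an agent's $k$ best objects for any $k\in K$.

For every $K$, we determine exactly the domains on which this property, SD-individual rationality and efficiency characterize the Top Trading Cycles (TTC) rule. The answer is the same for Pareto and pair efficiency, in both their stochastic dominance (SD) and ex post forms. On a *free pair at the top* (FPT) domain, the characterization holds if and only if $K\supseteq\{1,\dots,n-2\}$. In particular, the characterizations by SD-top-strategy-proofness stated by Donthu et al. (2025) are false for every $n\ge4$. When $K$ contains all ranks, our result extends the top-two theorem of Goel and Tamura (2026) to probabilistic rules.

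We also study an incentive axiom implied by weak SD-strategy-proofness. With SD-individual rationality and Pareto efficiency, it characterizes TTC exactly on top-two domains. With pair efficiency, a top-three condition suffices. Under ex post pair efficiency, FPT does not suffice when $n\ge1000$.

## 1 Introduction

### 1.1 Description and motivation of the problem

In the housing market of Shapley and Scarf (1974), each agent owns one object, and a rule redistributes the objects on the basis of reported preferences. On the unrestricted domain, TTC is the only deterministic rule that is strategy-proof, individually rational and Pareto efficient (Ma, 1994). Pair efficiency, which excludes only mutually beneficial swaps, can replace Pareto efficiency (Ekici, 2024).

Donthu, Roy, Sadhukhan and Sreedurga (2025) ask whether uniqueness survives when lotteries are allowed, the domain is restricted, and incentives are weakened. Their axiom, SD-top-strategy-proofness, forbids only the misreports that make an agent's first choice more likely. They state that it characterizes TTC together with individual rationality and either Pareto efficiency on FPT domains or pair efficiency on *free triple at the top* (FTT) domains.

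These statements fail with four or more agents. Once an agent's first choice is out of her reach, the axiom places no restriction on what she can gain by lying. We therefore ask which incentive constraints, on which domains, do force a probabilistic rule to be TTC.

### 1.2 Contribution of the paper

Our main result, part (i) of Theorems 1–3, treats every common domain and every set $K$ of ranks. Efficiency, SD-individual rationality and SD-$K$-strategy-proofness characterize TTC if and only if the domain satisfies the *top-two condition* of Goel and Tamura (2026) and a new *$K$-condition*. Efficiency may be any of the four notions used by Donthu et al. (2025). Three cases deserve mention.

- For $K=\{1\}$, we obtain all the domains on which the conclusions of Donthu et al. (2025) are true. An FPT domain is among them if and only if $n\le3$.
- On FPT domains, the ranks $1,\dots,n-2$ are sufficient, and each of them is necessary. Pair efficiency needs no FTT assumption.
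- For $K=\{1,\dots,n\}$, we obtain the theorem of Goel and Tamura (2026) for all probabilistic rules.

Part (ii) of Theorems 1–3 keeps the idea that an agent watches a single object, but takes this object to be her best *attainable* one. We require only that truth-telling give it to her for sure whenever some report does. Together with SD-individual rationality, this characterizes TTC under Pareto efficiency exactly on top-two domains. Under pair efficiency it does so on *top-three* domains, which include the FTT domains for $n\ge3$.

Theorem 4 shows that the second statement cannot be extended to all top-two domains under ex post pair efficiency. For $n\ge1000$, some FPT domain admits another probabilistic rule with these properties, although it admits no other deterministic one.

### 1.3 Related literature

Besides Donthu et al. (2025), the closest work is Goel and Tamura (2026), who settle the domain question for deterministic, fully strategy-proof rules. We adapt two of their devices: a backward induction along a trading cycle, and a rule that lengthens a two-agent cycle. The $K$-condition identifies when the first still works without the omitted incentive constraints, and when the second becomes available on a top-two domain.

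Moving an endowment up to second place is a standard step going back to Ma (1994). The auxiliary preferences in our top-three argument are those of Donthu et al. (2025). The construction behind Theorem 4 is, to our knowledge, new.

For deterministic rules, Altuntaş et al. (2023) and Coreno and Feng (2024) weaken strategy-proofness by limiting the available misreports, and Ekici and Yenmez (2026) replace efficiency by rationality requirements for pairs. We allow all misreports and limit the gains that count. Weak SD-strategy-proofness and the relation between SD and ex post efficiency come from Bogomolnaia and Moulin (2001). With fractional endowments, the standard axioms can be incompatible (Athanassoglou and Sethuraman, 2011).

Sections 2 and 3 give the model and the TTC rule. Sections 4 and 5 state the SD and ex post results, and Section 6 lists open questions. The theorems are proved in the Appendix.

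## 2 Preliminaries

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$, and the set of objects is $X=\{x_1,\dots,x_n\}$. Agent $i$ owns $x_i$. A preference is a linear order on $X$. A domain $\mathcal D$ is a nonempty set of preferences, and a profile is an element $P_N$ of $\mathcal D^n$.

For a preference $P$, let $U_k(P)$ be the set of its $k$ best objects. For nonempty $Y\subseteq X$, let $P|_Y$ be the restriction of $P$ to $Y$, and let $b(P,Y)$ be the best object of $Y$. We write $P|_Y\equiv xy\cdots$ if $x$ is first and $y$ is second in $P|_Y$, and similarly for longer lists. The objects that can be first in $Y$ form the set
$$T(Y)=\{b(P,Y):P\in\mathcal D\}.$$

A domain is **FPT** if every ordered pair of distinct objects heads some preference in it. It is **FTT** if the same holds for ordered triples (Sen, 2011).

### 2.1 Probabilistic assignment rules and their properties

An assignment is a bi-stochastic matrix whose rows are agents and whose columns are objects. It is deterministic if it is a permutation matrix. A **probabilistic assignment rule** (PAR) $\varphi$ maps profiles to assignments. We write $\varphi_{iZ}(P_N)$ for the probability that $i$ receives an object in $Z$, omitting braces for singletons.

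A lottery *weakly dominates* another at $P$ if it gives at least as much probability to every $U_k(P)$. The dominance is strict if the two lotteries differ.

**Definition 1.** Let $K\subseteq\{1,\dots,n\}$. A PAR $\varphi$ is **SD-$K$-strategy-proof** if, for all $P_N$, $i$, $P_i'\in\mathcal D$ and $k\in K$,
$$\varphi_{iU_k(P_i)}(P_N)\ \ge\ \varphi_{iU_k(P_i)}(P_i',P_{-i}).$$

The case $K=\{1,\dots,n\}$ is SD-strategy-proofness, and the case $K=\{1\}$ is SD-top-strategy-proofness.

An object is *attainable* for $i$ at $P_{-i}$ if some report gives it to her with positive probability.

**Definition 2.** A PAR $\varphi$ is **attainable-top-strategy-proof** if, for all $P_N$, $i$ and $P_i'\in\mathcal D$,
$$\varphi_{ia}(P_N)\ \ge\ \varphi_{ia}(P_i',P_{-i}),$$
where $a$ is the $P_i$-best object attainable for $i$ at $P_{-i}$. It is **sure-strategy-proof** if this inequality holds whenever its right side equals one.

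SD-strategy-proofness implies attainable-top-strategy-proofness, which implies sure-strategy-proofness. For deterministic rules, all three are ordinary strategy-proofness.

Sure-strategy-proofness also follows from *weak SD-strategy-proofness*, the requirement that no misreport yield a strictly dominating lottery. Indeed, receiving $a$ for sure strictly dominates every other lottery over attainable objects.

## 3 Top Trading Cycles (TTC) rule

In each round of TTC, every remaining agent points to the owner of her best remaining object. One cycle is chosen, and its members leave with the objects of the agents they point to. The outcome does not depend on the order in which cycles are chosen. TTC is individually rational and strategy-proof (Roth, 1982).

**Definition 3.** A nonempty set $Y\subseteq X$ is **residual** if it can be obtained from $X$ by zero or more steps, each deleting from the current set $Z$ one element of $T(Z)$.

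Since $T(Z)\setminus\{x\}\subseteq T(Z\setminus\{x\})$, the objects of a trading cycle can be deleted one at a time. Hence the objects remaining in any round of TTC form a residual set.

**Definition 4.** A domain satisfies the **top-two condition** if, for every nonempty $Y\subseteq X$ and all distinct $x,y\in T(Y)$, some $P\in\mathcal D$ has $P|_Y\equiv xy\cdots$. It satisfies the **top-three condition** if, in addition, for all distinct $x,y,z\in T(Y)$, some $P\in\mathcal D$ has $P|_Y\equiv xyz\cdots$.

FPT domains satisfy the first condition. For $n\ge3$, FTT domains satisfy the second. The following result is our deterministic benchmark; the proofs below do not rely on it.

**Theorem** (Goel and Tamura, 2026). *TTC is the only deterministic rule on $\mathcal D$ that is individually rational, strategy-proof and Pareto efficient if and only if $\mathcal D$ satisfies the top-two condition. The same holds with pair efficiency.*

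We say that a list of axioms **characterizes TTC on $\mathcal D$** if TTC is the only PAR on $\mathcal D$ that satisfies them.

## 4 Results under stochastic dominance notions

### 4.1 Results under SD-Pareto efficiency

**Definition 5.** An assignment $A'\neq A$ *SD-dominates* $A$ at $P_N$ if each agent's row in $A'$ weakly dominates her row in $A$. A PAR is **SD-Pareto efficient** if it never selects an SD-dominated assignment. It is **SD-individually rational** if it never gives an agent a positive probability of an object worse than her endowment.

We begin with a counterexample to Theorem 1 of Donthu et al. (2025).

**Example 1.** Let $n=4$ and let the domain be unrestricted. Call a profile exceptional if
$$P_1\equiv x_1\cdots,\qquad P_2\equiv x_1x_3x_4x_2,\qquad P_3\equiv x_2\cdots,\qquad P_4\equiv x_3\cdots.$$
At such a profile TTC selects $(x_1,x_3,x_2,x_4)$. Let $f$ select $(x_1,x_4,x_2,x_3)$ at exceptional profiles and agree with TTC elsewhere.

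At an exceptional profile, agents 1, 3 and 4 receive their first choices, and agent 2 prefers $x_4$ to $x_2$. So $f$ is SD-Pareto efficient and SD-individually rational.

It is also SD-top-strategy-proof. Agents 1 and 3 always receive their TTC objects. For agents 2 and 4, it is enough to consider the case in which the others report as displayed. Agent 4 receives $x_3$ if she ranks it first. Otherwise, a move to an exceptional profile gives her $x_3$, which is not her first choice. Agent 2 cannot obtain $x_1$ by any report, and TTC gives her any other object that she ranks first. $\square$

The proof in Donthu et al. (2025) removes a cycle and applies an induction hypothesis to the remaining market. The rule induced on that market need not be top-strategy-proof. In Example 1, agent 2 could obtain $x_3$, her best remaining object, by lying. The next condition excludes this situation.

**Definition 6.** A domain satisfies the **$K$-condition** if, for every residual set $Y$ and every $P\in\mathcal D$, at least one of the following holds:

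(a) every object of $T(Y)$ is first or second in $P|_Y$;

(b) $U_k(P)\cap Y=\{b(P,Y)\}$ for some $k\in K$.

**Theorem 1.** *Let $\mathcal D$ be any domain and let $K\subseteq\{1,\dots,n\}$.*

*(i) SD-Pareto efficiency, SD-individual rationality and SD-$K$-strategy-proofness characterize TTC on $\mathcal D$ if and only if $\mathcal D$ satisfies the top-two condition and the $K$-condition.*

*(ii) SD-Pareto efficiency, SD-individual rationality and sure-strategy-proofness characterize TTC on $\mathcal D$ if and only if $\mathcal D$ satisfies the top-two condition.*

If $K$ contains every rank, then (b) always holds, and only the top-two condition remains in part (i).

**Corollary 1.** *On an FPT domain, the axioms of Theorem 1(i) characterize TTC if and only if $\{1,\dots,n-2\}\subseteq K$.*

*Proof.* Here $T(Y)=Y$ for all nonempty $Y$, so every nonempty set is residual, and (a) holds exactly when $|Y|\le2$. If $|Y|\ge3$, the rank $k$ of $b(P,Y)$ in $P$ is at most $n-2$, and $U_k(P)\cap Y=\{b(P,Y)\}$. This proves sufficiency.

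Conversely, take $k\le n-2$ and $P\in\mathcal D$. Let $Y$ consist of the objects that $P$ ranks $k$, $k+1$ and $k+2$. Then (a) fails, and (b) holds only if $k\in K$. $\square$

SD-top-strategy-proofness does suffice on some domains with arbitrarily many objects.

**Example 2.** Partition $X$ into ordered tiers, and let $\mathcal D$ consist of all preferences that rank earlier tiers above later ones. The top-two condition holds. A residual set $Y$ consists of a nonempty part $Z$ of one tier together with all later tiers, and $T(Y)=Z$. Thus (a) holds exactly when $|Z|\le2$. For $K=\{1\}$, the axioms of Theorem 1(i) therefore characterize TTC if and only if the first tier has at most three objects and every other tier has at most two. $\square$

### 4.2 Results under SD-pair efficiency

**Definition 7.** A PAR is **SD-pair efficient** if its outcome is never SD-dominated by an assignment that differs from it in only two rows.

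**Theorem 2.** *Let $\mathcal D$ be any domain and let $K\subseteq\{1,\dots,n\}$.*

*(i) SD-pair efficiency, SD-individual rationality and SD-$K$-strategy-proofness characterize TTC on $\mathcal D$ if and only if $\mathcal D$ satisfies the top-two condition and the $K$-condition.*

*(ii) If $\mathcal D$ satisfies the top-three condition, then SD-pair efficiency, SD-individual rationality and sure-strategy-proofness characterize TTC on $\mathcal D$.*

**Remark 1.** Theorems 1(ii) and 2(ii) remain true with weak SD-strategy-proofness or attainable-top-strategy-proofness as the incentive axiom. Each implies sure-strategy-proofness, and the rule constructed in Appendix C when the top-two condition fails is fully strategy-proof.

## 5 Results under ex post notions

Two agents *block* a deterministic assignment if each prefers the other's object to her own. The assignment is pair efficient if no two agents block it. It is Pareto efficient if no other deterministic assignment is at least as good for every agent.

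**Definition 8.** A PAR is **ex post Pareto efficient** if each of its outcomes is a convex combination of deterministic assignments that are Pareto efficient at the given profile. **Ex post pair efficiency** and **ex post individual rationality** are defined in the same way.

Ex post individual rationality is equivalent to SD-individual rationality, and each ex post efficiency notion is implied by its SD counterpart (Lemma 1 in Appendix A).

**Theorem 3.** *Parts (i) and (ii) of Theorem 1 hold with ex post Pareto efficiency in place of SD-Pareto efficiency. Parts (i) and (ii) of Theorem 2 hold with ex post pair efficiency in place of SD-pair efficiency.*

**Remark 2.** Corollary 1 consequently holds for all four efficiency notions. Taking $K=\{1\}$ shows that, for $n\ge4$, each of the four theorems of Donthu et al. (2025) fails on every domain to which it applies.

Under SD-$K$-strategy-proofness, Pareto and pair efficiency lead to the same domains. This is also the case for deterministic strategy-proof rules. Our last result shows that it is not the case for the ex post notions under the axioms of Definition 2.

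**Theorem 4.** *For every $n\ge1000$, there are an FPT domain and a PAR on it, different from TTC, that is ex post pair efficient, SD-individually rational and attainable-top-strategy-proof.*

By Theorem 3, such a rule cannot be deterministic. We have not tried to optimize the bound on $n$.

## 6 Future directions

For pair efficiency combined with the axioms of Definition 2, we have a sufficient domain condition but not an exact one. We also do not know whether Theorem 4 holds with SD-pair efficiency, or with weak SD-strategy-proofness. Finally, our necessity proof uses the fact that all agents share one domain, and it does not settle the case of agent-specific domains.

## Appendix A: Relations among the axioms

Call a deterministic assignment *sequential* if the agents can be ordered so that each receives her best object among those not assigned to her predecessors. The following facts are standard.

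**Lemma 1.**

*(i) SD-Pareto efficiency implies SD-pair efficiency and ex post Pareto efficiency. Each of these two implies ex post pair efficiency.*

*(ii) SD-individual rationality and ex post individual rationality are equivalent.*

*(iii) A sequential assignment is not SD-dominated.*

*Proof.* Every assignment is a convex combination of deterministic ones, with positive weights (Birkhoff, 1946). If a component is Pareto dominated, replacing it by a dominating one produces an SD-dominating assignment. If a component is blocked, swapping the objects of the two agents does the same and changes only two rows. The other implications in (i) are immediate.

Both properties in (ii) say that no component gives an agent an object worse than her endowment.

For (iii), an assignment that weakly dominates a sequential one in every row must agree with it for the first agent, then for the second, and so on. $\square$

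TTC outcomes are sequential, so TTC satisfies every axiom in this paper.

## Appendix B: Proof of sufficiency in Theorems 1–3

By Lemma 1, it is enough to show that an SD-individually rational PAR $\varphi$ equals TTC in each of the following cases.

- **(I)** $\mathcal D$ satisfies the top-two condition and the $K$-condition, and $\varphi$ is ex post pair efficient and SD-$K$-strategy-proof.
- **(II)** $\mathcal D$ satisfies the top-two condition, and $\varphi$ is ex post Pareto efficient and sure-strategy-proof.
- **(III)** $\mathcal D$ satisfies the top-three condition, and $\varphi$ is ex post pair efficient and sure-strategy-proof.

At each profile, fix a decomposition with positive weights that witnesses the efficiency assumption, and call its components *realizations*. Every realization is individually rational and pair efficient.

Fix $P_N$, and let $C_1,C_2,\dots$ be the successive TTC cycles at $P_N$. We prove the following by induction on $t$: if the agents of $C_1\cup\dots\cup C_t$ report as in $P_N$, they receive their TTC objects for sure, whatever the others report. The statement is vacuous for $t=0$.

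Assume it for $t-1$. Let $Y$ be the residual set of objects remaining in round $t$. Relabel so that $C_t=(1,\dots,m)$ and $b(P_i,Y)=x_{i+1}$, with indices modulo $m$. Then $x_1,\dots,x_m\in T(Y)$.

Fix the reports of the earlier cycles as in $P_N$, and fix arbitrary reports for all other agents outside $C_t$. From now on only the reports of $C_t$ vary. By the induction hypothesis, its members always receive objects in $Y$. If $m=1$, individual rationality completes the step, so let $m\ge2$.

A report $R_i$ is *tight* if $R_i|_Y\equiv x_{i+1}x_i\cdots$. Tight reports exist by the top-two condition. A realization *executes the cycle* if every $i\in C_t$ receives $x_{i+1}$. We use two observations.

**(O1)** In any realization, an agent $i$ with a tight report receives $x_{i+1}$ or $x_i$. Hence she receives $x_{i+1}$ whenever agent $i-1$ receives $x_i$.

This follows from individual rationality.

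**(O2)** Suppose that $b(Q_i,Y)=x_{i+1}$, and that some report gives agent $i$ the object $x_{i+1}$ for sure against $Q_{-i}$. If $Q_i$ is not tight, or if $m\ge3$, then $Q_i$ also gives her $x_{i+1}$ for sure.

In cases (II) and (III), this holds because $x_{i+1}$ is her best attainable object. In case (I), alternative (a) of Definition 6 fails for $Y$ and $Q_i$. Therefore $U_k(Q_i)\cap Y=\{x_{i+1}\}$ for some $k\in K$, and the constraint at rank $k$ gives (O2).

**Claim 1.** *At any profile $R$ of tight reports, every realization executes the cycle.*

*Proof.* By (O1), a realization at $R$ either executes the cycle or leaves all its members with their endowments. The second outcome is Pareto dominated, and it is blocked if $m=2$. It remains to treat cases (I) and (III) with $m\ge3$.

*Case (I).* Keep $R_2,\dots,R_m$ fixed. For $2\le j\le m$, we have:

$(*)$ If agent 1 ranks $x_j$ above $x_{j+1}$, then no realization gives her $x_{j+1}$.

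Otherwise agent $j$ would keep $x_j$ by (O1), and agents 1 and $j$ would block.

For $2\le j\le m$, choose $Q^j\in\mathcal D$ with $Q^j|_Y\equiv x_jx_{j+1}\cdots$. We show by downward induction on $j$ that reporting $Q^j$ gives agent 1 the object $x_j$ for sure. For $j=m$, individual rationality leaves only $x_m$ and $x_1=x_{m+1}$, and $(*)$ excludes $x_1$.

For $j<m$, apply the $K$-condition to $Q^j$ and the residual set $Y'=Y\setminus\{x_j\}$.

- Suppose (b) holds. Then $U_k(Q^j)\cap Y=\{x_j,x_{j+1}\}$ for some $k\in K$. The report $Q^{j+1}$ secures $x_{j+1}$, so the report $Q^j$ gives this set probability one. By $(*)$, agent 1 receives $x_j$.
- Suppose (a) holds. The set $T(Y')$ contains the other $m-1$ objects of the cycle, so $m=3$, $j=2$ and $Q^2|_Y\equiv x_2x_3x_1\cdots$. Individual rationality leaves only these three objects, and $(*)$ excludes both $x_3$ and $x_1$.

Thus agent 1 can secure $x_2$. By (O2), she receives it for sure at $R$. By (O1), the cycle is executed.

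*Case (III).* For $2\le i\le m-1$, choose $\bar R_i\in\mathcal D$ with $\bar R_i|_Y\equiv x_{i+1}x_1x_i\cdots$. For $1\le l\le m-1$, let $R^l$ be the profile in which each agent $i$ with $l<i<m$ reports $\bar R_i$ and the others report as in $R$. Thus $R^{m-1}=R$.

No realization at $R^l$ gives $x_1$ to an agent $j$ with $l\le j<m$. If one did, individual rationality would force agents $m,m-1,\dots,j+1$ in turn to keep their endowments. Agents $j$ and $j+1$ would then block.

It follows that, at $R^l$, each $i\in C_t$ receives $x_i$ or $x_{i+1}$. So a realization executes the cycle as soon as one member receives her successor's object.

At $R^1$, agent 1 does not receive $x_1$, so the cycle is executed. Passing from $R^{l-1}$ to $R^l$ changes only the report of agent $l$. By (O2), she still receives $x_{l+1}$ for sure, so the cycle is still executed. Taking $l=m-1$ proves the claim. $\square$

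Now consider any profile $Q$ with $b(Q_i,Y)=x_{i+1}$ for all $i\in C_t$. We show that every realization executes the cycle, by induction on the number of reports that are not tight. Claim 1 covers the case in which there are none.

Otherwise, each agent $i$ whose report is not tight could secure $x_{i+1}$ by switching to a tight report. By (O2), she receives $x_{i+1}$ for sure at $Q$. Starting from these agents, (O1) extends the conclusion to all the tight ones.

Taking $Q=(P_1,\dots,P_m)$ completes the induction on $t$. Hence $\varphi$ is TTC. $\blacksquare$

## Appendix C: Proof of necessity in Theorems 1–3

We construct an individually rational deterministic rule $f\ne\mathrm{TTC}$ whose outcomes are sequential. It is strategy-proof if the top-two condition fails, and SD-$K$-strategy-proof if the $K$-condition fails. By Lemma 1, this proves every necessity statement. The chain used below is that of Goel and Tamura (2026).

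**Choice of a residual set.** Suppose the top-two condition fails on a set $Z$. Starting from $Y=X$, delete an element of $T(Y)\setminus Z$ for as long as one exists. The resulting set $Y$ is residual, and $T(Y)\subseteq Z\subseteq Y$. Hence $T(Y)=T(Z)$, and the condition also fails on $Y$.

In either case of failure, we can therefore find a residual set $Y$, distinct objects of $T(Y)$ labelled $x_1$ and $x_2$, and a nonempty set $\mathcal E\subseteq\mathcal D$ with the following properties. Every $P\in\mathcal E$ ranks $x_2$ first in $Y$ and does not rank $x_1$ second in $Y$. Moreover, one of the following holds:

- **(α)** $\mathcal E=\{P\in\mathcal D:b(P,Y)=x_2\}$. We use this when the top-two condition fails.
- **(β)** $\mathcal E=\{P^*\}$, where $U_k(P^*)\cap Y\ne\{x_2\}$ for all $k\in K$. We use this when only the $K$-condition fails.

Let $M$ be the set of owners of $X\setminus Y$, and let $J$ be the set of owners of $Y\setminus\{x_1,x_2\}$. Fix a sequence of deletions leading from $X$ to $Y$. For $i\in M$, choose $\hat P_i\in\mathcal D$ that ranks $x_i$ first among the objects present just before $x_i$ is deleted. When $M$ reports $\hat P_M$, TTC can begin by removing its members one by one, each with her endowment.

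**The rule.** Let each $j\in J$ *select* the owner of $b(P_j,Y\setminus\{x_1\})$. Call $P_N$ *exceptional* if

1. $P_M=\hat P_M$, $P_1\in\mathcal E$ and $b(P_2,Y)=x_1$; and
2. following the selections from any agent of $J$ leads to agent 2.

At such a profile, let $j_1\in J$ own the second object of $P_1|_Y$. The *chain* $j_1,\dots,j_p$ follows the selections from $j_1$ and ends with the agent who selects agent 2. The rule $f$ assigns objects as follows:

- the members of $M$ keep their endowments;
- agent 2 receives $x_1$;
- each agent of the chain receives the endowment of the agent she selects;
- agent 1 receives $x_{j_1}$;
- the rest of $J$ trade their endowments by TTC.

At all other profiles, $f$ agrees with TTC.

The assignment just described is individually rational. It is sequential in the order listed, since $x_2$ is taken by $j_p$ before the turn of agent 1.

Exceptional profiles exist, because all agents of $J$ can rank $x_2$ first in $Y$. At each of them, TTC makes agents 1 and 2 swap. So $f\ne\mathrm{TTC}$.

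**Incentives.** Agent 2 and the members of $M$ always receive their TTC objects, so they cannot gain. For any other agent, fix the reports of the rest. We may assume that some report of hers makes the profile exceptional, since otherwise she faces TTC.

Consider $j\in J$. She always receives an object in $Y\setminus\{x_1\}$. Let $F$ consist of $j$ and the agents of $J$ whose selections lead to $j$. This set does not depend on her report.

If she selects a member of $F$, she closes a cycle within $F$. The profile is then not exceptional, and TTC gives her the endowment of the agent she selects. If she selects an agent outside $F$, the profile is exceptional. There are two possibilities.

- If $j_1\in F$, she lies on the chain whenever the profile is exceptional. So she always receives her reported best object in $Y\setminus\{x_1\}$.
- If $j_1\notin F$, the chain is disjoint from $F$ and does not depend on her report. Under every report, she receives her TTC object in the market formed by $J$ without the chain.

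In neither case can she gain by lying.

Finally, consider agent 1, who always receives an object in $Y$. Once $M$ has left, agent 2 points to her in the TTC graph, and each $j\in J$ points either to her or to the agent that $j$ selects. All paths therefore lead to agent 1, and TTC gives her $b(P_1,Y)$. So $f$ gives her the first object of $P_1|_Y$ if $P_1\notin\mathcal E$, and the second if $P_1\in\mathcal E$.

Under (α), no report gives her $x_2$, so $f$ is strategy-proof. Under (β), her only possible gain is at $P^*$, where she can replace her second object in $Y$ by $x_2$. This raises the probability of $U_k(P^*)$ only if $U_k(P^*)\cap Y=\{x_2\}$, which is false for every $k\in K$. So $f$ is SD-$K$-strategy-proof. $\blacksquare$

## Appendix D: Proof of Theorem 4

Indices are taken modulo $n$. For each $i$ and each $y\ne x_{i+1}$, let $\mathcal D$ contain the preference that ranks $x_{i+1}$ first, $y$ second, and the other objects in the order in which they appear in
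$$x_{i-1},\,x_{i-2},\,\dots,\,x_{i+2},\,x_i.$$
These $n(n-1)$ preferences form an FPT domain.

Let $\Omega$ be the set of profiles at which every agent $i$ ranks $x_{i+1}$ first. At such a profile, let $y_i$ be the second choice of $i$. Call her *passive* if $y_i=x_i$ and *active* otherwise, and let $S$ be the set of active agents. An active agent $u$ ranks her endowment last, and
$$u\text{ prefers }x_{u+p'}\text{ to }x_{u+p}\quad\text{if }2\le p<p'\le n-1\text{ and }x_{u+p}\ne y_u.\tag{1}$$

A nonempty set of agents is *feasible* at a profile in $\Omega$ if some individually rational, pair efficient deterministic assignment denies exactly these agents their first choices.

**Lemma 2.** *For $n\ge1000$, there are sets $L(P_N)\subseteq N$, one for each $P_N\in\Omega$ and not all empty, such that*

*(i) whether $i\in L(P_N)$ does not depend on $P_i$, and*

*(ii) each nonempty $L(P_N)$ can be partitioned into sets that are feasible at $P_N$.*

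We first deduce the theorem. Outside $\Omega$, let $\varphi$ be TTC. At $P_N\in\Omega$, give weight $1/(2n)$ to one witnessing assignment for each part of $L(P_N)$. Give the remaining weight to the assignment in which everyone receives her first choice. This rule is SD-individually rational and ex post pair efficient, and it differs from TTC.

Fix $i$ and $P_{-i}$. If some $j\ne i$ does not rank $x_{j+1}$ first, agent $i$ faces TTC. Otherwise, ranking any $x\ne x_{i+1}$ first closes a TTC cycle and gives her $x$ for sure. Ranking $x_{i+1}$ first gives her that object with probability $1$ or $1-1/(2n)$, and by (i) this probability is the same for all such reports. Thus her first choice is attainable, and truth-telling maximizes its probability. Hence $\varphi$ is attainable-top-strategy-proof.

*Proof of Lemma 2.* For $h\in S$, put $d_h=4$ if $y_h\notin\{x_{h+2},x_{h+3},x_{h+4}\}$, and $d_h=7$ otherwise. Then
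$$y_h\ne x_{h+p}\quad\text{for }p\in\{d_h-2,\,d_h-1,\,d_h\}.\tag{2}$$
For $h\in W\subseteq N$, let $g_W(h)$ be the least $p\ge1$ with $h+p\in W$. We use three terms.

- Agent $i$ is *reached* if $g_{S\cup\{i\}}(h)\le d_h$ for all $h\in S\setminus\{i\}$.
- An active agent $t$ is *popular* if more than half of the agents in $S\setminus\{t-1,t-2\}$ have their second choice in $\{x_{t-1},x_t\}$.
- Agent $i$ is *spared* if $i+1$ or $i+2$ is popular.

Let $L=L(P_N)$ consist of the agents who are reached and not spared. Neither property of $i$ depends on $P_i$, which gives (i).

To prove (ii), we use assignments in which the passive members of the relevant set keep their endowments. An agent who receives her first choice is in no blocking pair. A passive agent $j$ who keeps $x_j$ envies only the holder of $x_{j+1}$. In particular, two such passive agents never block.

If $S=\emptyset$, then $L=N$, and the endowment shows that $N$ is feasible. This also shows that the sets are not all empty. Now let $S\ne\emptyset$, and call $h\in S$ *long* if $g_S(h)>d_h$.

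**Case 1: at least two agents are long.** A reached agent must belong to $\{h,\dots,h+d_h\}$ for every long $h$. These intervals are disjoint, so $L=\emptyset$.

**Case 2: exactly one agent $h$ is long.** The reached agents are $h,\dots,h+d_h$, and all of them except $h$ are passive. Among them, the spared agents are the last two, the last one, or none. Hence $L=\{h,\dots,h+p\}$ with $d_h-2\le p\le d_h$.

Give $x_{h+p+1}$ to $h$, let $h+1,\dots,h+p$ keep their endowments, and give everyone else her first choice. This assignment is individually rational. The only possible blocking pair is $\{h,h+p\}$. By (1) and (2), agent $h$ prefers $x_{h+p+1}$ to $x_{h+p}$. So $L$ is feasible.

**Case 3: no agent is long.** Everyone is reached. Put $s=|S|$. Since the numbers $g_S(h)$ sum to $n$, we have $s\ge n/7$, and so $s\ge143$.

*Step 1: splitting $L$ into intervals.* Each popular agent is supported by more than $(s-2)/2$ second choices, and each second choice supports at most two popular agents. So at most four agents are popular, and at most eight are spared. The set $V=S\cap L$ therefore has at least $s-8$ members.

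If a passive agent $i$ is in $L$, so is $i-1$, because neither $i$ nor $i+1$ is popular. Hence $L$ splits into maximal intervals $B_h=\{h,\dots,q_h\}$, $h\in V$, in which all members other than $h$ are passive. Put
$$e_h=x_{q_h+1},\qquad Z_h=\{x_{q_h},x_{q_h+1}\}.$$

At most $s/2+2$ active agents have their second choice in $Z_h$. To see this, note that $q_h+1$ is active or spared, while $q_h$ is not spared.

- If $q_h+1$ is active, she is not popular, and the bound follows.
- If $q_h+1$ is spared, then $q_h+3$ is popular. More than $(s-2)/2$ active agents then have their second choice in $\{x_{q_h+2},x_{q_h+3}\}$, which is disjoint from $Z_h$.

*Step 2: grouping the intervals.* For distinct $u,v\in V$, draw an arc from $u$ to $v$ if $y_u\in Z_v$ or $e_v=x_u$. Out-degrees are at most 3, and in-degrees are at most $s/2+3$. Let $G$ be the underlying undirected graph.

Every subgraph of $G$ has average degree at most 6, so $G$ has a proper colouring with seven colours. The number of non-neighbours of any vertex is at least
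$$(s-8)-1-(s/2+6)=s/2-15>56.$$

At most 14 vertices lie in colour classes of size one or two. Treat them one at a time, grouping each with two unused non-neighbours of a common colour. At each stage at most 26 vertices have been used as partners, so more than 28 non-neighbours remain. Some colour class therefore contains at least five of them. Take the two partners from this class, which keeps at least three members.

This partitions $V$ into independent sets of size at least three. It remains to show that $\bigcup_{h\in I}B_h$ is feasible for each such set $I$.

*Step 3: the assignment for one group.* List $I$ in cyclic order as $h_1,\dots,h_r$, with $r\ge3$ and subscripts modulo $r$. Give $e_{h_{a-1}}$ to $h_a$. Let the passive members of the intervals $B_h$, $h\in I$, keep their endowments, and give everyone else her first choice. This is an individually rational assignment, and exactly the members of these intervals miss their first choices.

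A passive agent could block only if she is the last member $q_h\neq h$ of her interval and her partner is the active holder $u$ of $e_h$. Independence gives $e_h\ne x_u$ and $x_{q_h}\ne y_u$. Also $q_h\notin\{u,u+1\}$, since $q_h$ and $q_h-1$ lie in $B_h$. By (1), agent $u$ prefers $e_h$ to $x_{q_h}$, so this pair does not block.

Finally, take $u=h_a$. Moving forward from $x_{u+1}$, the objects held by the members of $I$ occur in the order
$$e_{h_a},\,e_{h_{a+1}},\,\dots,\,e_{h_{a-1}}.$$
Agent $u$ holds the last of these, and it is not $x_u$. Only the first can be $x_{u+1}$, and by independence only the first can be $y_u$. By (1), the only member of $I$ whom $h_a$ can envy is therefore $h_{a+1}$. Since $r\ge3$, no two members of $I$ envy each other.

The assignment is thus pair efficient. This proves Lemma 2, and with it Theorem 4. $\blacksquare$
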